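\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Mr}{\mathscr{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Unicycle Condition in Index Coding:\\ A Direct Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-contained counting proof is given for the theorem of Arbabjolfaei and Kim that an edge of a side information graph is critical whenever it belongs to a unicycle, that is, to an induced directed cycle. With the edge, the bits on the cycle need only be sent up to complementation. Without it, no two words on the cycle can share an index. No general bound on the capacity region is invoked. The partial converse of the same authors is then recovered. For problems in which each receiver knows at most the messages of its two neighbors on a ring, their full converse is reproved, with one explicit code replacing a clique covering bound and a recursive algorithm.
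\end{abstract}

\section{Introduction}

In index coding, a server holds messages $x_j \in \{0,1\}^{t_j}$, $j \in [1:n] := \{1,\ldots,n\}$, and broadcasts a single index to $n$ receivers. Receiver $j$ wants $x_j$ and already holds $x(A_j) := (x_i, i \in A_j)$ for some $A_j \subseteq [1:n]\setminus\{j\}$. These data are recorded in the side information graph $G=(V,E)$, where $V=[1:n]$ and $i \to j$ is an edge exactly when $i \in A_j$.

For integers $t_j \ge 0$ and $r \ge 1$, a $(t_1,\ldots,t_n,r)$ index code consists of
\begin{itemize}
\item an encoder $\phi$, which assigns an $r$-bit index to each message tuple $x=(x_1,\ldots,x_n)$, and
\item decoders $\psi_1,\ldots,\psi_n$ with $\psi_j(\phi(x),x(A_j))=x_j$ for all $x$ and $j$.
\end{itemize}
Such a code \emph{achieves} the rate tuples $(R_1,\ldots,R_n)$ with $0 \le R_j \le t_j/r$ for all $j$. The closure of the set of tuples achieved by some code is the \emph{capacity region} $\Cr(G)$.

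Write $G_e$ for $G$ with the edge $e$ deleted. A receiver is free to ignore side information, so $\Cr(G_e) \subseteq \Cr(G)$.

\begin{definition}
The edge $e$ is \emph{critical} if $\Cr(G_e) \ne \Cr(G)$. The graph $G$ is \emph{critical} if all its edges are.
\end{definition}

Index coding goes back to Birk and Kol \cite{BK}. The study of criticality was begun by Tahmasbi, Shahrasbi, and Gohari, whose results include one necessary and one sufficient condition.

\begin{proposition}[Tahmasbi, Shahrasbi, and Gohari \cite{TSG}]
\label{prop:tsg}
Every critical edge lies on a directed cycle. Every graph that contains the reverse of each of its edges is critical.
\end{proposition}

Lying on a directed cycle does not by itself make an edge critical \cite{TSG}. The main theorem of Arbabjolfaei and Kim \cite{AK} is that lying on an \emph{induced} directed cycle does. Their proof combines two results, neither of which is proved there.

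The first is a scalar linear code for a cycle. In its usual form, the server sends the sums of consecutive messages and the last receiver decodes by a telescoping sum \cite{NTZ}. The second is the maximal acyclic induced subgraph (MAIS) outer bound, which \cite{AK} takes as a special case of the polymatroidal bound \cite{ABKSW}. For messages of equal length, Bar-Yossef, Birk, Jayram, and Kol \cite{BBJK} proved this bound using mutual information. Neely, Tehrani, and Zhang \cite{NTZ} gave a zero-error proof by pruning a bipartite demand graph and arguing from its leaves.

In this paper, we prove the theorem from the definition of an index code alone, by counting the indices needed with and without the edge. The proof uses no information inequality, linear algebra, induction, or auxiliary graph, and all receivers on the cycle follow the same decoding rule.

The simplification is one of means. The rate tuple and the inequality that separate the two regions are those of \cite{AK}, and our code is the usual cycle code described without sums. Counting message tuples that some receiver would confuse is also a standard idea, which underlies the confusion graph of \cite{BBJK} and of Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite{AHLSW}. What is gained is a complete argument about as long as the deduction in \cite{AK} is without its two ingredients.

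The proof occupies Section~\ref{sec:unicycle} and depends on nothing after it. Section~\ref{sec:converse} recovers the partial converse of \cite{AK}. Section~\ref{sec:ring} treats side information on a ring, where the longest proof of \cite{AK} is replaced by a direct construction. We write $G|_S$ for the subgraph of $G$ induced by $S \subseteq V$.

\section{The Unicycle Sufficient Condition}
\label{sec:unicycle}

We use the terminology of \cite{AK}.

\begin{definition}
A \emph{unicycle} is a graph consisting of a directed cycle through all its nodes and no further edge. An edge of $G$ \emph{belongs to a unicycle} if it is an edge of some $G|_S$ that is a unicycle.
\end{definition}

\begin{theorem}[Arbabjolfaei and Kim \cite{AK}]
\label{thm:main}
In any side information graph $G$, every edge $e$ that belongs to a unicycle is critical.
\end{theorem}

\begin{IEEEproof}
Number the nodes so that the unicycle is $1 \to 2 \to \cdots \to k \to 1$ and $e$ is $k \to 1$.

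\emph{With $e$.} Let $x_1,\ldots,x_k$ be single bits and let the other messages be empty. The $k$-bit words fall into $2^{k-1}$ pairs, each consisting of a word and its bitwise complement. Using $k-1$ bits, announce the pair that contains $x_1\cdots x_k$. Every receiver on the cycle knows one bit of this word, and that bit tells the two members of the pair apart. Thus $\Cr(G)$ contains a tuple with
\[
R_1+\cdots+R_k=\frac{k}{k-1}>1.
\]

\emph{Without $e$.} Take any code for $G_e$ and two distinct message tuples that are zero outside $[1:k]$. Let $j$ be the first position at which they differ. Receiver $j$ knows none of the messages $j,\ldots,k$, so its side information is the same for both tuples. Its outputs must differ, and hence so must the two indices. There are $2^{t_1+\cdots+t_k}$ such tuples and $2^r$ indices, so $t_1+\cdots+t_k \le r$. Therefore
\[
R_1+\cdots+R_k \le 1
\]
for every achievable tuple, and by closure on all of $\Cr(G_e)$. Hence $\Cr(G_e) \ne \Cr(G)$.
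\end{IEEEproof}

\begin{corollary}[\cite{AK}]
A graph whose edges all belong to unicycles is critical.
\end{corollary}

Two opposite edges form a unicycle, so this contains the second assertion of Proposition~\ref{prop:tsg}.

\begin{remark}
Two binary words have the same sums $x_j \oplus x_{j+1}$, $j<k$, exactly when they are equal or complementary. This identifies the code above with the cycle code in \cite{NTZ}.
\end{remark}

\begin{remark}
Empty messages are only a convenience. One may instead use the code $m>n-k$ times and append one uncoded bit for each receiver off the cycle. The rates on the cycle then sum to $mk/(m(k-1)+n-k)>1$.
\end{remark}

\section{A Partial Converse}
\label{sec:converse}

A critical edge need not belong to a unicycle \cite{AK}. To state what remains true, let $\Mr(G)$ be the set of nonnegative rate tuples such that
\[
\sum_{j \in S} R_j \le 1 \quad \text{whenever } G|_S \text{ is acyclic}.
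\]

\begin{proposition}[MAIS outer bound \cite{BBJK,ABKSW}]
\label{prop:mais}
For every $G$, we have $\Cr(G) \subseteq \Mr(G)$.
\end{proposition}

\begin{IEEEproof}
If $G|_S$ is acyclic, number the nodes so that $S=[1:k]$ and every edge of $G|_S$ goes from a smaller to a larger number. Receiver $j \in S$ then knows none of the messages $j,\ldots,k$. This is the only property used in the second half of the proof of Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{theorem}[Arbabjolfaei and Kim \cite{AK}]
\label{thm:converse}
If a critical edge $e$ of $G$ belongs to no unicycle, then $\Cr(G_e) \ne \Mr(G_e)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $G|_S$ has a directed cycle. A shortest one induces a unicycle, since any further edge between its nodes would close a shorter cycle. It therefore avoids $e$ and survives in $G_e|_S$. Thus the same sets induce acyclic subgraphs in $G$ and in $G_e$, which gives $\Cr(G_e) \subsetneq \Cr(G) \subseteq \Mr(G) = \Mr(G_e)$.
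\end{IEEEproof}

\section{A Class of Problems on a Ring}
\label{sec:ring}

Suppose now that, with indices taken modulo $n$,
\begin{equation}
\label{eq:ring}
A_j \subseteq \{j-1,j+1\}, \quad j \in [1:n].
\end{equation}

\begin{proposition}[\cite{AK}]
\label{prop:tight}
If \eqref{eq:ring} holds and at least one of the inclusions is strict, then $\Cr(G)=\Mr(G)$.
\end{proposition}

In \cite{AK}, this is derived from a rate region version of the fractional local clique covering bound \cite{SDL}, with clique weights supplied by a recursive algorithm. The Appendix gives a proof that needs neither. Unless $G$ is itself a unicycle, it is enough to shift the messages and add them.

\begin{proposition}[\cite{AK}]
\label{prop:ring}
Under \eqref{eq:ring}, the critical edges of $G$ are exactly those that belong to a unicycle.
\end{proposition}

\begin{IEEEproof}
Edges that belong to a unicycle are critical by Theorem~\ref{thm:main}. Deleting any edge $e$ makes one inclusion in \eqref{eq:ring} strict, so $\Cr(G_e)=\Mr(G_e)$ by Proposition~\ref{prop:tight}. By Theorem~\ref{thm:converse}, no other edge is critical.
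\end{IEEEproof}

\appendix[Proof of Proposition \ref{prop:tight}]

Given message lengths $t_1,\ldots,t_n$, call $\sum_{j\in S}t_j$ the \emph{weight} of $S$. Let $w$ be the largest weight of a set that induces an acyclic subgraph. We construct a code with at most $w$ bits. This suffices: for $(R_1,\ldots,R_n) \in \Mr(G)$, the lengths $t_j=\lfloor rR_j\rfloor$ give $w \le r$, and $t_j/r \to R_j$ as $r \to \infty$. Hence $\Mr(G) \subseteq \Cr(G)$, and Proposition~\ref{prop:mais} gives equality.

If $n \le 2$, then $G$ is acyclic and the messages can be sent uncoded. Assume $n \ge 3$.

\emph{Case 1: $G$ is a unicycle.} Let $m=\min_j t_j$. Apply the code of Theorem~\ref{thm:main} to each of the first $m$ bit positions, and send the remaining bits uncoded. This takes $\sum_j t_j-m$ bits, which is the weight of the path left by deleting a node with a shortest message.

\emph{Case 2: $G$ is not a unicycle.} Call two nodes \emph{partners} if each knows the other's message. Since one inclusion in \eqref{eq:ring} is strict, we may rotate the labels so that $n$ and $1$ are not partners. Partners are then consecutive integers.

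A set that contains no two partners induces an acyclic subgraph. Indeed, a cycle in it would have length at least three, and so would run around the whole ring. Any other edge of $G$ would reverse an edge of that cycle and create partners, so $G$ would be a unicycle.

Let $w_j$ be the largest weight of a subset of $[1:j]$ that contains no two partners. Then
\[
0=w_0 \le w_1 \le \cdots \le w_n \le w.
\]
Put $p(j)=j-2$ if $j \ge 2$ and $j-1$ is a partner of $j$, and put $p(j)=j-1$ otherwise. Thus $[1:p(j)]$ consists of the nodes before $j$ that are not its partners. Adding $j$ to an optimal subset of $[1:p(j)]$ gives
\begin{equation}
\label{eq:fit}
w_{p(j)}+t_j \le w_j.
\end{equation}

For each $j$, write $x_j$ in positions $w_{p(j)}+1,\ldots,w_{p(j)}+t_j$ of an otherwise zero word of length $w_n$. Broadcast the modulo-two sum of these $n$ words. If $i<j$ are not partners, then $i \le p(j)$. By \eqref{eq:fit}, $x_i$ ends no later than position $w_i \le w_{p(j)}$, before $x_j$ begins. So each message overlaps only the messages of its partners, which its receiver knows and cancels. The code uses $w_n \le w$ bits, as required.

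\begin{remark}
The placement of the messages is an instance of the classical interval coloring of weighted comparability graphs \cite[Ch.~9]{Golumbic}.
\end{remark}

\end{document}
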